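\documentclass[twocolumn,pre,reprint]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\claim}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Classification of eikonal Hamiltonians for large Hermitian and unitary M\"obius matrix dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The logarithmic potential of many large dynamical random matrices obeys a Hamilton-Jacobi equation. We solve the inverse problem for time-independent Hamiltonians of one canonical pair which act on all spectra, other than point masses, on the circle or the compactified line. Two explicit inequalities decide whether the flow preserves probability measures. For such flows four properties are equivalent: the flow is a large $N$ limit of random M\"obius (transfer matrix) dynamics; it can be quantized by linear operators on characteristic polynomials; minus the real part of the Hamiltonian has a symmetric plurisubharmonic extension to the complex phase space; the Hamiltonian is given by a L\'evy-Khintchine formula with a $2\times2$ matrix argument. These properties are not automatic. The Hamiltonians which have them are nowhere dense among those which preserve probability measures.
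\end{abstract}

\maketitle

The spectrum of a large matrix driven by additive or multiplicative noise often obeys a closed first order equation. The basic example is Voiculescu's equation for free convolution semigroups \cite{V86}. Hamilton-Jacobi (HJ) methods have since been applied to Brown measures \cite{DHK,HH,KPZ} and to flows of polynomial roots \cite{HHJK}. Grela, Nowak and Tarnowski \cite{GNT} cast a range of matrix models in the common form
\begin{equation}
\partial_t\phi+H(z,p=\partial_z\phi)=0, \label{HJ}
\end{equation}
where $\phi$ is the logarithmic potential of the spectrum and the momentum $p$ is the resolvent. They computed the Hamiltonians of these models and proposed quantization of \eqref{HJ} as a next step.

Here we go in the opposite direction and ask which functions $H$ can occur. There are really two questions. For which $H$ does \eqref{HJ} carry probability measures to probability measures? And which of these flows come from matrices, or from a linear equation for the characteristic polynomial?

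The case where $H$ depends only on $p$ shows what to expect. The Hamiltonian $p^2/2$ adds a semicircular element. The Hamiltonian $p^3/3$ changes the third free cumulant and no other, which is impossible for the symmetric two-point law. By the theorem of Bercovici and Voiculescu \cite{BV}, $H'$ has to be the R-transform of a freely infinitely divisible law, and it has a L\'evy-Khintchine representation. Their multiplicative theorem treats $H=H(zp)$ on the circle. In these cases the two questions have the same answer, since the laws in question have matrix models \cite{MODELS}. On the polynomial side, Borcea and Br\"and\'en \cite{BB} classified the linear operators which preserve real roots. The large degree limit is known for finite free convolutions \cite{MSS}, and Campbell and Jalowy \cite{CJ} relate P\'olya-Schur theory to free infinite divisibility.

We answer both questions with no symmetry assumption on $H$. Theorem 1 characterizes the flows of probability measures. Theorem 2, the main result, characterizes the flows produced by random M\"obius maps $X\mapsto(AX+B)(CX+D)^{-1}$, and shows that they are exactly the flows which can be quantized. M\"obius maps include sums, products, and the composition of scatterers in a disordered wire \cite{BEEN}. Theorem 3 shows that in general the two questions have different answers.

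Throughout, $H$ does not depend on time, and the flow must be defined for every initial spectrum which is not a point mass. The Wishart and Jacobi Hamiltonians of \cite{GNT}, which act on a half-line and an interval, lie outside this setting. So do the bridge and the non-Hermitian Hamiltonians, which have more than one canonical pair.

\section{Dynamics of probability measures}

\subsection{Phase space}

\textit{Schur functions.}
We work with the unit circle $\T$ and the disc $\D$. Limits and error terms for holomorphic functions are always locally uniform. A \textit{potential} is a function
\begin{equation*}
\phi(z)=\text{const}+\int_\T\ln(1-zy)\,d\mu(y),\qquad z\in\D,
\end{equation*}
with $\mu$ a probability measure. By the Herglotz theorem, a holomorphic $\phi$ is a potential if and only if $\re z\phi'\le1/2$. Equivalently,
\begin{equation}
\phi'(z)=-\frac{f(z)}{1-zf(z)} \label{schur}
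\end{equation}
for a holomorphic $f$ with $|f|\le1$, the \textit{Schur function} of $\mu$. The mean of $\mu$ is $f(0)$, so $|f|<1$ unless $\mu$ is a point mass. Weak convergence of measures is the same as convergence of Schur functions.

If a polynomial $q$ of degree at most $N$ has no zeros in $\D$, then $N^{-1}\ln q$ is a potential, so $q$ has a Schur function. The Schur function of an $N\times N$ contraction $C$ is that of $\det(1-zC)$. If $\|C\|\le r$, it has the form $rg(rz)$ with $g$ a Schur function.

\textit{The HJ equation.}
Guided by \eqref{schur}, we put $p=-w/(1-zw)$. The part of phase space visited by spectra other than point masses is the bidisc $(z,w)\in\D^2$. A \textit{Hamiltonian} is a holomorphic function $H(z,w)$ on $\D^2$. Additive constants play no role, and in the proofs we take $H(0,0)=0$. The $z$-derivative of \eqref{HJ} reads
\begin{gather}
\partial_tf=\cL f:=V_1(z,f)+V_2(z,f)f', \label{flow}\\
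V_1=(1-zw)^2\partial_zH,\qquad V_2=(1-zw)^2\partial_wH. \nonumber
\end{gather}
A \textit{solution} is a $C^1$ family of holomorphic maps $f_t:\D\to\D$ obeying \eqref{flow}. Its graph $w=f_t(z)$ moves by the Hamilton equations $\dot z=-V_2$, $\dot w=V_1$. These determine $f_t$ near $z=0$ for a short time, and hence everywhere, so solutions are unique. We call $H$ \textit{admissible} if every holomorphic $f_0:\D\to\D$ starts a solution on some time interval.

\textit{Hermitian matrices.}
Put $U=(X-i)(X+i)^{-1}$ and $z=(\lambda+i)/(\lambda-i)$. The potential of $U$ differs from $N^{-1}\ln\det(\lambda-X)$ by $\ln(\lambda-i)$ and a constant. So \eqref{HJ} keeps its form, with coordinate $\lambda$ and the Green's function $G$ as momentum. Everything below applies to spectra on $\mathbb R\cup\{\infty\}$ in this way.

\subsection{Admissible Hamiltonians}

\textit{Kernels.}
A \textit{kernel} is a holomorphic function $\Phi$ on $\D^2$, with $\Phi(0,0)=0$, which is a potential in each variable separately. Kernels form a compact convex set $\K$. We write
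\begin{equation*}
\partial_z\Phi=-\frac{\alpha}{1-z\alpha},\qquad \partial_w\Phi=-\frac{\beta}{1-w\beta},
\end{equation*}
with $|\alpha|,|\beta|\le1$. A kernel generates a canonical transformation, which acts on Schur functions by
\begin{equation}
(\Phi\star f)(z)=\alpha(z,\omega),\qquad \omega=f(\beta(z,\omega)). \label{star}
\end{equation}
Here $\omega=\omega(z)$ is found by iteration from $0$, and we use \eqref{star} only where the iteration is shown to converge. The identity is generated by
\begin{equation*}
\Phi_0=\ln(1-zw),
\end{equation*}
for which $\alpha=w$ and $\beta=z$. We say that $H$ is \textit{tangent} to a convex set of kernels containing $\Phi_0$ if this set contains a sequence
\begin{equation}
\Phi_n=\Phi_0-\epsilon_nH+o(\epsilon_n),\qquad \epsilon_n\downarrow0. \label{tangent}
\end{equation}
The tangent Hamiltonians form a closed convex cone, which contains $\Phi_0-\Phi$ for each $\Phi$ in the set.

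\claim{Theorem 1} \textit{The following are equivalent.}
\begin{enumerate}
\item[(i)] \textit{$H$ is admissible.}
\item[(ii)] \textit{For all $(z,w)\in\D^2$,}
\begin{equation}
\begin{aligned}
\re\bar wV_1(z,w)&\le(1-|w|^2)\re\bar wV_1(z,0),\\
\re\bar zV_2(z,w)&\le(1-|z|^2)\re\bar zV_2(0,w).
\end{aligned}\label{BP}
\end{equation}
\item[(iii)] \textit{$H$ is tangent to $\K$.}
\end{enumerate}

Each line of \eqref{BP} is the condition for a vector field to generate a semigroup of self-maps of the disc \cite{BP}. In optical terms, rays may only leave through $|z|=1$ and only enter through $|w|=1$.

\subsubsection{From kernels to flows}

The next lemma contains (iii)$\Rightarrow$(i).

\claim{Lemma 1} \textit{Assume \eqref{tangent}. Every $f_0:\D\to\D$ starts a solution on a maximal interval $[0,t_*)$, and $|f_t(0)|\to1$ as $t\to t_*$ if $t_*<\infty$. For $t<t_*$, $f_t$ is the limit of $\lfloor t/\epsilon_n\rfloor$ applications of $\Phi_n\star$ to any initial Schur functions converging to $f_0$. There is $t_0>0$ such that $t_*>t_0$ whenever $\sup|f_0|<1$.}

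\textit{Proof.} Let $\cS_r$ be the compact set of Schur functions with $|f(0)|\le r<1$. By the Schwarz-Pick lemma, its elements map each compact subset of $\D$ into a common compact subset. From \eqref{tangent},
\begin{equation*}
\alpha_n=w+\epsilon_nV_1+o(\epsilon_n),\qquad \beta_n=z+\epsilon_nV_2+o(\epsilon_n).
\end{equation*}
For $z$ in a compact set, $f\in\cS_r$ and $n$ large, the map $\omega\mapsto f(\beta_n(z,\omega))$ therefore preserves a closed disc in $\D$ centered at $0$, and its derivative there is $O(\epsilon_n)$. The successive approximations to $\omega(z)$ are Schur functions of $z$. They converge near $0$, so by Vitali's theorem they converge on all of $\D$. Thus $\Phi_n\star f$ is a Schur function, and
\begin{equation*}
\Phi_n\star f=f+\epsilon_n\cL f+o(\epsilon_n)
\end{equation*}
uniformly on $\cS_r$. This is an Euler scheme for \eqref{flow}.

The map $\cL$ is continuous and bounded on $\cS_r$. Hence the scheme stays in $\cS_r$ for a time at least $(r-|f_0(0)|)/C_r$, and it is equicontinuous in time while it stays there. Its limit points solve \eqref{flow}, so by uniqueness it converges. We can repeat this unless $|f_t(0)|\to1$.

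If $0<\sup|f_0|<1$, run the scheme from $\sigma f_0/\sup|f_0|$, with $\sigma\in\D$. For $\sigma=0$ it stays in $\cS_{1/2}$ up to some time $t_0$. The same Vitali argument shows that up to $t_0$ the iterates are holomorphic in $(z,\sigma)\in\D^2$ and bounded by $1$. The Schwarz-Pick lemma in $\sigma$ keeps them in some $\cS_r$ for each fixed $\sigma$. \done

By Cauchy's estimates we also have, uniformly for $f_0\in\cS_r$,
\begin{equation}
f_t=f_0+t\cL f_0+O(t^2). \label{taylor}
\end{equation}

\subsubsection{Deriving the inequalities}

We prove (i)$\Rightarrow$(ii) by testing on two-point spectra. For a real trigonometric polynomial $\psi$ on $\T^2$, viewed as a Laurent polynomial, let $\langle\nu_1,\psi\rangle$ be the real part of the constant Laurent coefficient of $\psi V_1/w$. Define $\nu_2$ in the same way from $V_2/z$.

Take $f_0=\kappa(z-c)/(1-\bar cz)$ with $\kappa\in\T$ and $c\in\D$. On $\T$,
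\begin{equation*}
\pi_c(z):=\frac{f_0}{zf_0'}=\frac{|z-c|^2}{1-|c|^2}
\end{equation*}
is a positive trigonometric polynomial. Since $|f_t|\le1=|f_0|$ on $\T$, for $\psi\ge0$ we have
\begin{equation*}
\re\oint\pi_c(z)\,\psi(z,f_0(z))\Big(\frac{f_t}{f_0}-1\Big)\frac{dz}{2\pi iz}\le0 .
\end{equation*}
Move the contour to a circle with radius between $|c|$ and $1$, differentiate at $t=0$, and average over $\kappa$. This gives
\begin{equation}
\langle\nu_1,\pi_c\psi\rangle+\langle\nu_2,\psi\rangle\le0. \label{nu}
\end{equation}
The average of $\pi_c$ and $\pi_{-c}$ is the constant $(1+|c|^2)/(1-|c|^2)$. Letting $|c|\to1$ we get $\langle\nu_1,\psi\rangle\le0$, so $\nu_1$ is a finite negative measure. By \eqref{nu}, $\nu_2$ is then a measure with $\nu_2\le\pi_c|\nu_1|$ for all $c$. Near any given $z\in\T$ we can make $\pi_c$ as small as we like, so $\nu_2\le0$.

The Poisson integral of $\nu_1$ in both variables is
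\begin{equation*}
\re\Big[\bar wV_1(z,0)+\frac{V_1(z,w)-V_1(z,0)}{w}\Big]\le0 .
\end{equation*}
Multiplying by $|w|^2$ gives the first line of \eqref{BP}. The second follows from $\nu_2\le0$ in the same way.

\subsubsection{An implicit time step}

We prove (ii)$\Rightarrow$(iii). For $(z,w)\in\D^2$ define functions of $(\zeta,\omega)\in\D^2$ by
\begin{equation}
F=-\epsilon H(\zeta,\omega)+\ln Q,\quad Q=\frac{(1-z\omega)(1-\zeta w)}{1-\zeta\omega}. \label{F}
\end{equation}
The equation $\partial_\zeta F=0$ reads
\begin{equation}
(\omega-w)\frac{1-\zeta\omega}{1-\zeta w}-\epsilon V_1(\zeta,\omega)=0. \label{saddle}
\end{equation}
For $|\omega|=1$, the first term times $\bar\omega$ is the reciprocal of
\begin{equation*}
\frac12\Big(\frac{1+w\bar\omega}{1-w\bar\omega}+\frac{1+\zeta\omega}{1-\zeta\omega}\Big),
\end{equation*}
so its real part is positive. By \eqref{BP}, the whole left side of \eqref{saddle} times $\bar\omega$ has positive real part on circles close to $\T$. By the argument principle, \eqref{saddle} has exactly one root $\omega\in\D$, which is holomorphic in $(\zeta,w)$. Likewise $\partial_\omega F=0$ has one root $\zeta\in\D$, holomorphic in $(z,\omega)$.

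These roots are $w+O(\epsilon)$ and $z+O(\epsilon)$. For small $\epsilon$, solving the two equations alternately converges when $(z,w)$ is near the origin, and hence on $\D^2$ by Vitali's theorem. We obtain a critical point
\begin{equation*}
x(z,w)=(\zeta,\omega)\in\D^2
\end{equation*}
which is holomorphic on all of $\D^2$. Let $\Phi^\epsilon(z,w)$ be the critical value, normalized to vanish at the origin. Its derivatives are $-\omega/(1-z\omega)$ and $-\zeta/(1-\zeta w)$, so it is a kernel. Since $x=(z,w)+O(\epsilon)$,
\begin{equation}
\Phi^\epsilon=\Phi_0-\epsilon H+O(\epsilon^2). \label{implicit}
\end{equation}
This completes the proof of Theorem 1. \done

\section{M\"obius matrix dynamics}

Any flow of measures can be imitated by moving eigenvalues by hand, so a class of dynamics has to be specified. Let $S\in U(2N)$ be a scattering matrix with $N\times N$ blocks $S_{jk}$. We call it \textit{regular} if $\|S_{12}\|<1$. Regular matrices are dense in $U(2N)$. Each defines a \textit{M\"obius map}
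\begin{equation*}
S[U]=S_{21}+S_{22}(1-US_{12})^{-1}US_{11}.
\end{equation*}
These maps form a group, the usual action of the transfer matrices $U(N,N)$. They preserve contractions and unitary matrices. In the Hermitian picture they are the maps $X\mapsto(AX+B)(CX+D)^{-1}$.

\textit{The complex phase space.} Put
\begin{gather*}
Z=\begin{pmatrix}0&z\\ w&0\end{pmatrix},\qquad M=Z(1-Z)^{-1},\\
\xi=1+2M=\frac1{1-zw}\begin{pmatrix}1+zw&2z\\ 2w&1+zw\end{pmatrix}.
\end{gather*}
The map $(z,w)\mapsto\xi$ identifies the product of two Riemann spheres, minus the curve $w=1/z$, with the smooth quadric
\begin{equation*}
\X=\{\xi:\ \xi_{11}=\xi_{22},\ \det\xi=1\}\subset\C^3 .
\end{equation*}
The bidisc is the part of $\X$ where $\xi+\xi^\dagger>0$. The \textit{reflection} $(z,w)\mapsto(1/\bar z,1/\bar w)$ acts by $\xi\mapsto-\xi^\dagger$.

\textit{Matrix kernels.} For $S\in U(2d)$ let $P_S(z,w)=\det(1-ZS)$, where $Z$ acts as $Z\otimes1_d$. Let $\R\subset\K$ be the closure of the set of all $d^{-1}\ln P_S$, $d\ge1$. It is compact, and direct sums show that it is convex. With $E=S-1$ we have
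\begin{equation}
1-ZS=(1-Z)(1-ME). \label{factor}
\end{equation}

\claim{Theorem 2} \textit{For an admissible $H$ the following are equivalent. In (a) and (b), $f_0$ is any holomorphic map $\D\to\D$, and $t<t_*(f_0)$.}
\begin{enumerate}
\item[(a)] \textit{(Matrices.) There are random regular $S_N(t)\in U(2N)$ such that, whenever the Schur functions of unitary matrices $U_N$ converge to $f_0$, those of $S_N(t)[U_N]$ converge to $f_t$ in probability.}
\item[(b)] \textit{(Quantization.) There are linear operators $T_N(t)$ on polynomials of degree at most $N$ with the following property. If $q_N$ have no zeros in $\D$ and their Schur functions converge to $f_0$, then $T_N(t)q_N$ eventually has no zeros on each compact subset of $\D$, and $N^{-1}\partial_z\ln T_N(t)q_N\to-f_t/(1-zf_t)$.}
\item[(c)] \textit{(Extension.) $-\re H$ extends from $\D^2$ to a reflection-invariant plurisubharmonic function on $\X$.}
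\item[(d)] \textit{(L\'evy-Khintchine formula.) Up to a constant,}
\begin{gather}
H=i\Tr(b\xi)-\sum_{j=1}^3(\Tr a_j\xi)^2-J(E), \label{LK}\\
J(E)=\tau\big[\ln(1-ME)+\tfrac12M(E-E^\dagger)\big]. \nonumber
\end{gather}
\textit{Here $b,a_j$ are Hermitian $2\times2$ matrices, $\cM$ is a von Neumann algebra with a faithful normal semifinite trace $\tau$, extended to $M_2(\cM)$ by summing the diagonal, and $1+E\in M_2(\cM)$ is unitary with $\|E\|_2^2=\tau(E^\dagger E)<\infty$.}
\item[(e)] \textit{$H$ is tangent to $\R$.}
\end{enumerate}
\textit{Every function \eqref{LK} is admissible. In (a) one can take a random walk whose M\"obius steps are independent, identically distributed and unitarily invariant.}
\medskip

We call these Hamiltonians \textit{realizable}. By (e) they form a closed convex cone.

\textit{Comments.} To see that $J$ is well defined, note that $E+E^\dagger=-E^\dagger E$, so
\begin{equation}
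J(E)=\tau\Big[\tfrac12ME^\dagger E-(ME)^2\!\int_0^1\!\frac{\sigma\,d\sigma}{1-\sigma ME}\Big]. \label{J}
\end{equation}
Applying \eqref{factor} to the contraction $1+\sigma E$ bounds the inverse by $2/(1-\|Z\|)$. Thus $J$ is holomorphic on $\D^2$, and $|J|\le C\|E\|_2^2$ on compact sets. No growth condition is needed in (c), and no positivity of the operators is assumed in (b).

\textit{Examples.} In Hermitian coordinates the functions $i\Tr(b\xi)$ are the real linear combinations of
\begin{equation*}
G,\qquad \lambda G-\tfrac12,\qquad \lambda^2G-\lambda .
\end{equation*}
So \eqref{LK} consists of a drift which is linear in these three functions, a diffusion which is a nonnegative quadratic form in them, and jumps. Table \ref{tab} locates some known Hamiltonians in this scheme.

\begin{table*}
\caption{\label{tab}Known Hamiltonians as special cases of \eqref{LK}. The first five appear in \cite{GNT}.}
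\begin{ruledtabular}
\begin{tabular}{lll}
dynamics & Hamiltonian & terms of \eqref{LK}\\ \hline
GUE & $G^2/2$ & one square\\
Ornstein-Uhlenbeck & $G^2/2+a(1-\lambda G)$ & one square and a drift\\
singular values of products & $\lambda^2G^2-\lambda G$ & one square\\
unitary diffusion & $(zp-z^2p^2)/2$ & one square\\
free additive semigroup & $\int^GR$ & drift, square, scalar jumps $-\ln(1-yG)$, $y\in\mathbb R$\\
repeated differentiation & $-\ln G$ & one jump, with $P_S=(1-z)(1-w)$
\end{tabular}
\end{ruledtabular}
\end{table*}

We show first that (a) and (b) are each equivalent to (e), and then that (e)$\Rightarrow$(d)$\Rightarrow$(c)$\Rightarrow$(e).

\subsection{Matrices and polynomials}

Call a polynomial $P(z,w)$ \textit{stable of order $N$} if it has degree at most $N$ in each variable, has no zeros in $\D^2$, and $P(0,0)=1$. It is the symbol, in the sense of \cite{BB}, of the linear operator $T_P$ defined by $T_P(1-zw)^N=P(z,w)$ for all $w$.

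\claim{Lemma 2} \textit{If $P$ is stable of order $N$, then $N^{-1}\ln P\in\R$.}

\textit{Proof.} A polynomial of bidegree $(n_1,n_2)$ without zeros in $\D^2$ and with $P(0,0)=1$ equals $\det(1-K(z1_{n_1}\oplus w1_{n_2}))$ for a contraction $K$ \cite{GKVW}. After padding with zeros and exchanging the block rows, $P=\det(1-ZK)$ with $K$ of size $2N$. As $\R$ is closed, we may assume $\|K\|<1$. Replace each singular value $s$ of $K$ by $(s+\sigma)/(1+s\sigma)$. This gives a holomorphic family of contractions $K(\sigma)$ with $K(0)=K$, unitary for $\sigma\in\T$. Then $\ln P$ is the mean of $\ln P_{K(\sigma)}$ over $\T$, and $\R$ is convex. \done

\claim{Lemma 3} \textit{Let $P_N$ be stable of order $N$ with $N^{-1}\ln P_N\to\Phi$. Let $C_N$ be contractions whose Schur functions converge to $f$. Assume that $\sup\|C_N\|<1$, or that $P_N=P_{S_N}$ with $\sup\|(S_N)_{12}\|<1$. Then $T_{P_N}\det(1-zC_N)$ has no zeros in $\D$, and its Schur function converges to $\Phi\star f$. If $P_N=P_{S_N}$ and $O$ is Haar unitary, the Schur function of $S_N[OC_NO^\dagger]$ converges to $\Phi\star f$ in probability.}

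\textit{Proof.} Write $P_N(z,w)=P_N(z,0)\det(1-wA_N(z))$ with $A_N(z)$ a contraction. When $P_N=P_S$ we take
\begin{equation*}
A_N(z)=S_{12}+zS_{11}(1-zS_{21})^{-1}S_{22}.
\end{equation*}
For fixed $z$, the Schur function of $A_N(z)$ converges to $\beta(z,\cdot)$. One of the two sequences $A_N(z)$, $C_N$ has norms at most some $r<1$. Under the second hypothesis this follows from the Schwarz-Pick lemma. So the map $\omega\mapsto f(\beta(z,\omega))$ sends a disc into a compact part of itself, and \eqref{star} has a unique solution, continuous in $f$. Under the second hypothesis $\Phi$ extends across $|w|=1$, so $f$ may be any Schur function.

Put $D_N(z)=P_N(z,0)\det(1-A_N(z)OC_NO^\dagger)$. Then
\begin{equation}
\begin{aligned}
T_{P_N}\det(1-zC_N)&=\langle D_N(z)\rangle,\\
\det(1-zS_N[OC_NO^\dagger])&=D_N(z)/D_N(0),
\end{aligned}\label{two}
\end{equation}
where $\langle\cdot\rangle$ is the average over $O$. For the first line, Schur's lemma on exterior powers gives
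\begin{equation}
\langle\det(1-\sigma AOCO^\dagger)\rangle=\sum_k(-\sigma)^k\frac{e_k(A)e_k(C)}{\binom Nk}, \label{szego}
\end{equation}
with $e_k$ the elementary symmetric functions of the eigenvalues. So both sides are linear in $\det(1-zC_N)$, and they agree for scalar $C_N$. The second line comes from the two Schur complements of $1-\left(\begin{smallmatrix}0&z\\ OC_NO^\dagger&0\end{smallmatrix}\right)S_N$.

We now use asymptotic freeness \cite{V91} and the subordination formula for products of free variables \cite{SUB}. In our notation they say that for small $\sigma$, in probability,
\begin{equation*}
\frac1N\sum_{k\ge1}\Tr(\sigma A_NOC_NO^\dagger)^k\to\frac{\zeta\omega}{1-\zeta\omega},
\end{equation*}
where $\zeta=\sigma\beta(z,\sigma\omega)$ and $\omega=f(\zeta)$. Both sides are holomorphic for $|\sigma|<1/r$, with uniform local bounds. The limit equals $-\sigma\partial_\sigma$ of the stationary value $\Phi(z,\sigma\omega)+\phi(\zeta)-\ln(1-\zeta\omega)$, where $\phi$ is the potential of $f$ with $\phi(0)=0$. Integrating up to $\sigma=1$,
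\begin{equation}
N^{-1}\ln D_N(z)\to\Phi(z,\omega)+\phi(\zeta)-\ln(1-\zeta\omega). \label{stat}
\end{equation}

The same limit holds for $N^{-1}\ln\langle D_N\rangle$, as is known for finite free convolutions \cite{MSS}. Indeed, let $Y=\ln\det(1-\sigma A_NOC_NO^\dagger)$. By the Grace-Szeg\H{o} theorem \cite{SZ}, the polynomial \eqref{szego} has no zeros in $|\sigma|<1/r$. So $\ln\langle e^Y\rangle-\langle Y\rangle$ is holomorphic there and vanishes at $0$. On smaller discs $Y$ is $O(\sqrt N)$-Lipschitz in $O$ for the Hilbert-Schmidt norm. Gaussian concentration on $U(N)$ \cite{MM} then bounds the real part of this difference from above, uniformly in $N$. By the Borel-Carath\'eodory inequality the difference is bounded.

By stationarity, the $z$-derivative of the limit \eqref{stat} is $(\partial_z\Phi)(z,\omega)$. Its Schur function is therefore $\alpha(z,\omega)$, and \eqref{two} finishes the proof. \done

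\subsubsection{Construction of the dynamics}

Assume (e). In \eqref{tangent} we may take $\Phi_n=d_n^{-1}\ln P_{S^{(n)}}$ with $S^{(n)}\in U(2d_n)$ regular. Let $S\in U(2N)$ be the direct sum of $\lfloor N/d_n\rfloor$ copies of $S^{(n)}$ and an identity matrix. One time step, of length $\epsilon_n$, is
\begin{equation*}
U\mapsto O^\dagger S[OUO^\dagger]O\qquad\text{or}\qquad q\mapsto T_{P_S}q,
\end{equation*}
with a fresh Haar unitary $O$ at each step.

Fix $n$ and let $N\to\infty$. Lemma 3 holds for every convergent sequence of initial data, and the Schur functions form a compact set. So one step is approximated by $\Phi_n\star$ uniformly in the initial data. Since $\Phi_n\star$ is uniformly continuous, the first $n/\epsilon_n$ steps are approximated uniformly by its iterates. Now let $n$ grow slowly enough with $N$. Lemma 1 gives (a) and (b).

\subsubsection{Recovering the kernel}

Assume (a) or (b), and fix $t\le t_0$. Choose a countable dense set of affine functions $f_0$ with $\sup_\D|f_0|<1$. Each has the form $rg(rz)$ with $r<1$ and $g$ a Schur function. So each is the limit of the Schur functions of diagonal matrices $C_N$ with $\|C_N\|\le r$. We claim that some $\Phi^t\in\R$ satisfies $\Phi^t\star f_0=f_t$ for all these $f_0$.

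Under (b), let $P_N=T_N(t)(1-zw)^N$. Applying (b) to $(1-zw_N)^N$ for convergent sequences $w_N$ shows that $P_N$ has no zeros in $r_N\D^2$, for some $r_N\to1$. The polynomials $P_N(r_Nz,r_Nw)/P_N(0,0)$ are stable. By Lemma 2, their kernels have a limit point $\Phi^t\in\R$. Lemma 3, applied with $C_N/r_N$, gives the claim.

Under (a), let $U_N$ be diagonal with independent entries, each distributed according to the harmonic measure on $\T$ of the corresponding entry of $C_N$. Its Schur function converges to $f_0$ almost surely. So the normalized moments of $S_N(t)[OU_NO^\dagger]$ converge in mean to the moments given by $f_t$. These moments are holomorphic in the entries of $U_N$, so averaging over the entries replaces $U_N$ by $C_N$. There are only countably many data and moments. We can therefore choose realizations of $S_N(t)$ for which all these limits hold in probability over $O$. Take a limit point $\Phi^t$ of their kernels and apply Lemma 3.

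By \eqref{taylor} and continuity in $f_0$, we now have
\begin{equation*}
\Phi^t\star f_0=f_0+t\cL f_0+O(t^2)
\end{equation*}
for all affine $f_0$ with $\sup|f_0|<1$, uniformly on each $\cS_r$. Constant $f_0$ give $\alpha^t=w+tV_1+O(t^2)$.

Next let $|w|\le r$, $\eta=(1-r)/3$ and $\beta=\beta^t(0,w)$. For $f_0(z)=w+\eta(z-\beta)$, the fixed point in \eqref{star} at $z=0$ is $\omega=w$. Hence
\begin{equation*}
\alpha^t(0,w)=w-\eta\beta+t(V_1+\eta V_2)(0,w-\eta\beta)+O(t^2).
\end{equation*}
Comparing the two expansions of $\alpha^t$ gives first $\beta=O(t)$, and then $\beta=tV_2(0,w)+O(t^2)$. We have found $\partial_z\Phi^t$ everywhere and $\partial_w\Phi^t$ on $z=0$. They give $\Phi^t=\Phi_0-tH+O(t^2)$, which is (e).

\subsection{The L\'evy-Khintchine formula}

\subsubsection{Deriving the formula}

Assume (e), with matrices $S_n=1+E_n\in U(2d_n)$, and let $\tau_n=\Tr/(\epsilon_nd_n)$. By \eqref{factor},
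\begin{equation}
-H=\lim\tau_n\ln(1-ME_n). \label{limit}
\end{equation}

\textit{A bound on $E_n$.} The coefficient of $zw$ in \eqref{limit} is $\tau_n(1-S_{22}S_{11})$, so its real part is at most a constant $C$. For unitary $W$, replacing $S$ by $(W\oplus1)S(1\oplus W^\dagger)$ does not change $P_S$. So we may assume $S_{11}\ge0$. Then $|\tau_n(S_{22}S_{11})|\le\tau_n(S_{11})$, which gives $\tau_n(1-S_{11})\le C$. This in turn gives $\re\tau_n(1-S_{22})\le2C$. Therefore
\begin{equation*}
\|E_n\|_2^2=2\re\tau_n(1-S_n)\le6C .
\end{equation*}

The function in \eqref{limit} differs from $J(E_n)$ by a constant and a term $i\Tr(b_n\xi)$ with $b_n$ Hermitian. Since $J(E_n)$ is locally bounded, these affine functions of $\xi$ are bounded, and so are the affine functions $\tau_n(ME_n)$. The inequality $\ln y\le y-1$, applied to $|1-X|^2$, gives
\begin{equation}
\tau\ln|1-X|\le-\re\tau X+\tfrac12\|X\|_2^2. \label{log}
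\end{equation}
For later use we record the consequence
\begin{equation}
\tau_n\ln|1-ME_n|\le C(1+\|M\|^2)\quad\text{on }\X. \label{growth}
\end{equation}
It remains to find the limit of $J(E_n)$. We take limits in $n$ along a free ultrafilter.

\textit{The jumps.} Consider the norm-bounded sequences of $d_n\times d_n$ matrices with rank $O(\epsilon_nd_n)$. They form a $*$-algebra with the trace $\tau=\lim\tau_n$. Modulo null elements this is a Hilbert algebra. Its left multiplications generate a von Neumann algebra $\cM$, equal to the commutant of the right multiplications, and $\tau$ extends to a faithful normal semifinite trace on $\cM$ \cite{DIX}. Every norm-bounded sequence acts by left multiplication and so defines an element of $\cM$. In particular $(S_n)$ defines a unitary $S=1+E\in M_2(\cM)$.

Let $\chi_\delta:\T\to[0,1]$ be continuous, equal to $0$ within distance $\delta/2$ of $1$, and equal to $1$ beyond distance $\delta$. The matrices $E_n^\delta=E_n\chi_\delta(S_n)$ have rank $O(\epsilon_nd_n/\delta^2)$ and $\|E_n^\delta\|_1\le C/\delta$. Traces of words in their blocks converge to those of $E^\delta=E\chi_\delta(S)$. Hence $\|E\|_2<\infty$ and $\|E^\delta-E\|_2\to0$. Split
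\begin{equation*}
E_n=E_n^\delta+(E_n^{\delta^2}-E_n^\delta)+R_n,
\end{equation*}
so that $\|R_n\|\le\delta^2$ and $\|R_n\|_2\le C$.

Insert this in the expansion of \eqref{J} in powers of $M$, and let $n\to\infty$ and then $\delta\to0$. Terms containing the middle piece vanish, since its 2-norm does. Terms of degree at least three containing $R_n$ are $O(\delta^2)$. Quadratic terms mixing $E_n^\delta$ with $R_n$ are $O(\delta)$. What remains is $J(E)$ and the terms quadratic in $R_n$.

\textit{The diffusion.} Since $E_n+E_n^\dagger=-E_n^\dagger E_n$, we have $\|R_n-iB\|_2=O(\delta^2)$ for a Hermitian $B$. Up to this error the quadratic terms equal
\begin{equation*}
\tfrac12\tau_n[MB^2+(MB)^2]=\tfrac18\tau_n[(\xi B)^2-B^2].
\end{equation*}
Write $B=\sum a_j\otimes B_j$, with $a_j$ Hermitian and $B_j$ Hermitian and orthonormal for $\tau_n$. As $\det\xi=1$, the Cayley-Hamilton theorem gives
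\begin{equation*}
\tau_n[(\xi B)^2]=\sum_j\big[(\Tr a_j\xi)^2-2\det a_j\big].
\end{equation*}
The functions $\Tr a\xi$ span a real space of dimension three. So any limit point of these expressions is a constant plus a sum of three such squares. This proves \eqref{LK} near the origin, and hence on $\D^2$.

\subsubsection{Admissibility and the extension}

Let $H$ be given by \eqref{LK}. The matrices $e^{i\epsilon b}$ and $e^{i\epsilon a}\oplus e^{-i\epsilon a}$ show that the drift and each diffusion term are tangent to $\K$. Their real parts are pluriharmonic on $\X$ and reflection-invariant. So it suffices to treat $H=-J(E)$.

Let $E_\delta$ be $E$ times the spectral projection where $|E|>\delta$. Then $S_\delta=1+E_\delta$ is unitary, and the blocks of $E_\delta$ lie in a corner $e\cM e$ with $\tau(e)<\infty$. In this corner, Schur complements show that $\tau\ln(1-ZS_\delta)/\tau(e)$ is, in each variable, the potential of a contraction. So it is a kernel. By \eqref{factor}, $-J(E_\delta)$ is tangent to $\K$. By \eqref{J}, $J(E_\delta)\to J(E)$, so $H$ is admissible.

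On $\X$ define
\begin{equation*}
v_\delta=\tau\ln|1-ME_\delta|+\tfrac12\re\tau[M(E_\delta-E_\delta^\dagger)].
\end{equation*}
It equals $\re J(E_\delta)$ on $\D^2$. It is plurisubharmonic, since the logarithm of the Fuglede-Kadison determinant is \cite{BROWN}. The reflection sends $M$ to $-1-M^\dagger$, and
\begin{equation*}
[1+(1+M^\dagger)E_\delta]S_\delta^\dagger=(1-E_\delta M)^\dagger .
\end{equation*}
So the first term of $v_\delta$ is invariant, and the second is too. By \eqref{log}, the $v_\delta$ are locally bounded above, uniformly in $\delta$. They converge on $\D^2$, so a subsequence converges in $L^1_{\rm loc}(\X)$ to a plurisubharmonic function. This gives (c).

\subsection{Quantization}

Let $H$ be admissible and let $v$ be an extension as in (c). We show that the implicit step $\Phi^\epsilon$ lies in $\R$. By \eqref{implicit} this gives (e). The plan is to approximate $e^{-N\epsilon H}$ by an entire function on $\X$, quantize it in the manner of Berezin \cite{BEREZIN}, and evaluate the symbol by steepest descent. The contour will lie in the closure of $\D^2$ and its mirror image. This is why the growth of $v$ does not matter.

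\textit{A family of spheres.} Given $x=(\zeta_0,\omega_0)\in\D^2$, put $\gamma=-(1-\zeta_0\omega_0)/(1-\bar\zeta_0\bar\omega_0)$ and introduce coordinates
\begin{equation*}
\zeta=\frac{s+\zeta_0}{1+\bar\zeta_0s},\qquad \omega=\frac{\gamma s'+\omega_0}{1+\bar\omega_0\gamma s'} .
\end{equation*}
A direct calculation gives
\begin{equation*}
(1+\bar\zeta_0s)(1+\bar\omega_0\gamma s')\frac{1-\zeta\omega}{1-\zeta_0\omega_0}=1+as+\bar as'+ss'=:L,
\end{equation*}
where $a=(\bar\zeta_0-\omega_0)/(1-\zeta_0\omega_0)\in\D$. Let $\Sigma_x$ be the sphere $s'=\bar s$, with $s\in\C\cup\{\infty\}$. On it $L\ge(1-|a|)(1+|s|^2)$, so $\Sigma_x\subset\X$. It depends continuously on $x$. Its hemisphere $|s|<1$ lies in $\D^2$, and the other hemisphere is the reflection of this one.

\textit{A concavity inequality.} Let $\Phi$ be a kernel. Up to a constant,
\begin{equation*}
\tilde\Phi(s,s')=\Phi(\zeta,\omega)+\ln(1+\bar\zeta_0s)+\ln(1+\bar\omega_0\gamma s')
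\end{equation*}
is again a kernel. This follows by substituting in $\ln(1-\zeta y)$, one variable at a time. Normalize $\tilde\Phi(0,0)=0$. For each $\theta$, the function $\sigma\mapsto\frac12\tilde\Phi(\sigma e^{i\theta},\sigma e^{-i\theta})$ satisfies the Herglotz condition, so it is a potential. Jensen's inequality for $\int\ln|1-\sigma y|^2d\mu(y)$ gives
\begin{equation*}
\re\tilde\Phi(s,\bar s)\le\ln\big(1+|s|^2+\re d\tilde\Phi\big),
\end{equation*}
where $d$ denotes the differential at $s=s'=0$ applied to $(s,\bar s)$.

The function $\Psi=\Phi-\Phi_0$ equals $\Psi(x)+\tilde\Phi-\ln L$. So for $|s|<1$ on $\Sigma_x$,
\begin{equation}
\re[\Psi-\Psi(x)]\le\ln\Big(1+\frac{\re d\Psi}{L}\Big)\le\frac{\re d\Psi}{L}. \label{concave}
\end{equation}
The two ends are linear in $\Psi$. By Theorem 1(iii), the inequality between them also holds for $\Psi=-H$.

\textit{Steepest descent.} Let $x=x(z,w)$ be the critical point of \eqref{F}. We have $Q/Q(x)=(1-ys)(1-y's')/L$ with $y,y'\in\D$. Put $\kappa=1-(|y|^2+|y'|^2)/2>0$. The inequality of the arithmetic and geometric means gives, on $\Sigma_x$,
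\begin{equation*}
\ln|Q/Q(x)|\le(\re d\ln Q-\kappa|s|^2)/L .
\end{equation*}
Add \eqref{concave} for $\Psi=-\epsilon H$, and use $dF=0$ and $L\le4$. For $|s|<1$ we obtain
\begin{equation}
\epsilon v+\ln|Q|\le\re F(x)-\kappa|s|^2/4. \label{descent}
\end{equation}

This persists for $|s|=1$. Indeed, the left side is subharmonic along the complex line $(\sigma s,\sigma\bar s)$ near $\sigma=1$, and a subharmonic function equals its upper limit along a segment. For $|s|>1$, note that reflecting a point of $\D^2$ preserves $v$ and multiplies $|Q|$ by
\begin{equation*}
\Big|\frac{\bar\omega-z}{1-z\omega}\Big|\,\Big|\frac{\bar\zeta-w}{1-\zeta w}\Big|<1 .
\end{equation*}
Hence $\epsilon v+\ln|Q|<\re F(x)$ on $\Sigma_x\setminus\{x\}$.

Fix $r<1$ and let $|z|,|w|\le r$. By upper semicontinuity and compactness there is $\delta>0$, independent of $(z,w)$, such that
\begin{equation}
\epsilon v+\ln|Q|\le\re F(x)-2\delta\qquad\text{for }|s|\ge1/2. \label{gap}
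\end{equation}
The caps $|s|\le1/2$ all lie in a fixed compact part of the interior of some compact set $K\subset\D^2$.

\textit{An entire approximation.} We use a cutoff argument of the type of \cite{DS}. Let $\psi$ be the distance in $\C^3$ to the convex hull of $K$. It is convex, and so plurisubharmonic. The hull lies in the convex open set $\xi+\xi^\dagger>0$. Hence there is a smooth $\chi$, compactly supported in $\D^2$, which equals $1$ on $\X\cap\{\psi\le\psi_0\}$ for some $\psi_0>0$. Choose $\eta>0$ with $\eta\psi\le\delta$ on all the spheres, and put
\begin{equation*}
\varphi=2N(\epsilon v+\eta\psi)+|\xi|^2 .
\end{equation*}

The Stein manifold $\X$ carries the nowhere vanishing holomorphic form $\Omega=d\zeta\wedge d\omega/(1-\zeta\omega)^2$. We use the H\"ormander-Demailly estimate for $(2,1)$-forms \cite{DEM}. It says that if $\varphi-|\xi|^2$ is plurisubharmonic, then each $\bar\partial$-closed $(0,1)$-form $\theta$ equals $\bar\partial u$ with $\int|u|^2e^{-\varphi}\le C\int|\theta|^2e^{-\varphi}$, whenever the right side is finite. The integrals are with respect to $\Omega\wedge\bar\Omega$, and $C$ does not depend on $\varphi$.

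For $\theta=e^{-N\epsilon H}\bar\partial\chi$ the right side is $O(e^{-2N\eta\psi_0})$. The function $g_N=\chi e^{-N\epsilon H}-u$ is holomorphic on $\X$, and $\int|g_N|^2e^{-\varphi}$ is bounded. The mean value inequality gives two facts. First, $g_Ne^{N\epsilon H}\to1$ uniformly on the caps. Second, if $\xi_N\to\xi$ in the union of the spheres, then
\begin{equation}
\limsup N^{-1}\ln|g_N(\xi_N)|\le\epsilon v(\xi)+\delta . \label{upper}
\end{equation}

\textit{The symbol.} The function $Q$ is holomorphic on $\X$ and affine in each of $z,w$. So
\begin{equation*}
P_N(z,w)=\int_{\Sigma_{(0,0)}}g_N\,Q^N\,\Omega
\end{equation*}
is a polynomial of degree at most $N$ in each variable. The integrand is a closed form, so we may move the contour to $\Sigma_x$. By \eqref{gap} and \eqref{upper}, the part $|s|\ge1/2$ is exponentially smaller than $e^{NF(x)}$. On the cap, \eqref{descent} justifies Laplace's method and shows that the Hessian of $F$ has negative definite real part. The Gaussian integral is therefore nonzero, and
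\begin{equation*}
P_N(z,w)=N^{-1}\big(c(z,w)+o(1)\big)e^{NF(x)}
\end{equation*}
uniformly for $|z|,|w|\le r$, with $c$ continuous and nonvanishing.

Thus $P_N(rz,rw)/P_N(0,0)$ is stable for large $N$, and its kernel converges to $\Phi^\epsilon(rz,rw)$. Apply Lemma 2 and let $r\to1$. We get $\Phi^\epsilon\in\R$, which completes the proof of Theorem 2. \done

\section{Flows that cannot be quantized}

For an integer $k\ge1$ put $\rho=k/(k+1)$ and
\begin{equation*}
H_k=\ln(1-zw)-\frac12\ln(1+\rho zw)-\frac{(1-\rho)^2z^k}{6(1+\rho zw)^2}.
\end{equation*}

\claim{Theorem 3} \textit{Every $H_k$ is admissible, but $H_k$ is not realizable when $k$ is large enough. The realizable Hamiltonians are nowhere dense among the admissible ones, for locally uniform convergence on $\D^2$.}
\medskip

\textit{Admissibility.} We check that $\Phi_0-H_k$ is a kernel. Let $\Delta=1+\rho zw$, so that $\re\Delta\ge1-\rho$. Apply $z\partial_z$ or $w\partial_w$. The logarithm gives $\frac12-\frac1{2\Delta}$, whose real part is at most $\frac12-\frac{1-\rho}{2|\Delta|^2}$. The rational term gives a quantity of modulus at most
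\begin{equation*}
\frac{(1-\rho)^2}6\Big(\frac k{|\Delta|^2}+\frac2{|\Delta|^3}\Big)\le\frac{1-\rho}{2|\Delta|^2}.
\end{equation*}
So both Herglotz conditions hold, and Theorem 1 applies.

\textit{An obstruction.} The inequalities \eqref{BP} see only the lines $z=\text{const}$ and $w=\text{const}$. Matrices also constrain $H$ on the curves $zw=u$. For $0<|u|<|z|<1$ expand
\begin{equation*}
-H(z,u/z)=\sum_{k\in\mathbb Z}h_k(u)z^k .
\end{equation*}
We claim that for each realizable $H$ there is a constant $C$ with
\begin{equation}
k|h_k(u)|\le C\big(|1-u|^{-2}+|h_0(u)|\big),\qquad k\ge3. \label{obstruction}
\end{equation}

Take the matrices $S_n$ of \eqref{limit}, and put $\ell_n=1/(\epsilon_nd_n)$. The Laurent polynomial $P_{S_n}(z,u/z)$ has a single-valued logarithm in the annulus $|u|<|z|<1$. So it is a constant times $\prod(1-y_jz)\prod(1-y_j'/z)$, with $|y_j|\le1$ and $|y'_j|\le|u|$. For $k\ge1$ it follows that
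\begin{equation*}
kh_k(u)=-\lim\ell_n\sum_jy_j^k .
\end{equation*}
On the circle $|z|=R\ge1$ we have $\|M\|\le2R/|1-u|$. Averaging \eqref{growth} over this circle gives, by Jensen's formula,
\begin{equation*}
\re h_0(u)+o(1)+\ell_n\sum_j\ln^+(R|y_j|)\le\frac{CR^2}{|1-u|^2}.
\end{equation*}
Take $R=e/\varrho$ with $0<\varrho\le1$. Then $\ell_n\#\{j:|y_j|\ge\varrho\}$ is at most $\varrho^{-2}$ times an expression like the right side of \eqref{obstruction}. Integrating against $3\varrho^2d\varrho$ bounds $\ell_n\sum|y_j|^3$ and proves the claim.

\textit{The examples.} Let $k_j\ge4^j$ be increasing, and let $H_*=\sum_jk_j^{-1/2}H_{k_j}$. Its coefficient $h_0$ is bounded on $(-1,0)$, because $\sum k_j^{-1/2}\ln(k_j+1)<\infty$. On the other hand,
\begin{equation*}
k_jh_{k_j}(u)\to k_j^{1/2}/6\qquad\text{as }u\to-1 .
\end{equation*}
This contradicts \eqref{obstruction}, so $H_*$ is not realizable. Since the realizable Hamiltonians form a closed convex cone, only finitely many $H_k$ can be realizable.

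Finally, let $H$ be any realizable Hamiltonian. Averaging the first line of \eqref{BP} over the rotations $(e^{i\theta}z,e^{-i\theta}w)$ gives $\re[(1-u)^2h_0'(u)]\ge0$. By Fatou's theorem, $h_0$ is bounded on the radius to some $u_0\in\T\setminus\{1\}$. Replace $w$ by $-\bar u_0w$ in the kernels $\Phi_0-H_k$, and form $H_*$ from these rotated kernels. For every $\eta>0$, the Hamiltonian $H+\eta H_*$ is admissible and violates \eqref{obstruction} along this radius. So the closed cone of realizable Hamiltonians has empty interior in the admissible cone. \done

\section{Summary}

We have classified the time-independent eikonal equations in one canonical pair which act on all Hermitian or unitary spectra other than point masses. The flow preserves probability measures exactly when \eqref{BP} holds. It then develops no caustics off the circle for as long as the spectrum has not collapsed to a point.

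Such a flow comes from random M\"obius dynamics exactly when it has a linear quantization. This can be read off the Hamiltonian, either from its plurisubharmonic extension or from formula \eqref{LK}, which contains the free L\'evy-Khintchine formulas for sums and for unitary products. Without translation or rotation symmetry, preserving probability is strictly weaker than having such a matrix model.

Two cases from \cite{GNT} remain open: spectra confined to a half-line or an interval, and the quaternionic equations of non-normal dynamics.

\end{document}
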